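# Eliminating References to Edge Shapes in ProGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape language ProGS extends recursive SHACL to property graphs by assigning shapes to edges as well as nodes. We ask when constraints need to refer to edge shapes. We first show that every set of shapes is equivalent to one that refers to a single edge shape. We then determine when this last edge shape can be removed. For graphs without parallel edges whose underlying graphs range over a subgraph-closed class, removal is always possible if and only if the class has bounded degeneracy. In this setting, a fixed set of shapes can be rewritten in size $O(\log d)$ for degeneracy $d$. A set of three shapes requires size $\Omega(\log d)$ over the subgraphs of *every* graph of degeneracy $d$. The characterisation also holds with parallel edges, provided that every edge has a label from a fixed finite set and node sets are compared by standard operations such as equality, inclusion and disjointness. The lower bound rests on a new fact about graphs: every graph of degeneracy $d$ has a matching whose contraction has fractional chromatic number $\Omega(\sqrt d)$.

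**Keywords:** Property Graphs · Graph Validation · SHACL · Expressiveness · Degeneracy

## 1 Introduction

Seifer, Lämmel and Staab [16] designed ProGS for validating property graphs. Its main departure from recursive SHACL [6] is that edges, having identities, can be assigned shapes. They show that validation remains NP-complete, so this measure does not tell the two languages apart.

Edge shapes serve two purposes. They let a constraint target edges, for instance to require a provenance annotation. They can also be *referred to* in other constraints. Non-recursive references are abbreviations. Recursive references let validation make a choice for each edge, which both ends of the edge must then respect.

Consider a graph whose edges lead from employees to the tasks they are qualified for. Let $S_{\mathrm{match}}$ consist of the shapes

$$
{}_E\langle m,\ m,\ \bot\rangle,\qquad
{}_N\langle s_1,\ =^{\rightarrow}_1 m,\ \mathit{Employee}\rangle,\qquad
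{}_N\langle s_2,\ =^{\leftarrow}_1 m,\ \mathit{Task}\rangle .
$$

The edge shape $m$ is its own constraint, so it may be assigned freely. Each employee needs exactly one outgoing edge of shape $m$, and each task exactly one incoming edge of shape $m$. The graph therefore conforms precisely when it has a perfect matching.

On which graphs can all such choices be moved to the nodes? One cannot simply store the shapes of the edges at their ends. A node may have arbitrarily many edges, a constraint has no order by which to address them, and this is an obstacle even on very sparse graphs (Example 1). Nor is it evident that every dense graph supports a choice that cannot be moved, since dense graphs need not contain short cycles or dense regular subgraphs.

**Contributions.** We show that references to one edge shape suffice on all property graphs (Theorem 1). On graphs of bounded degeneracy no references are needed, provided that there are no parallel edges or that every edge has a label from a fixed finite set (Theorem 2). Some such proviso is necessary (Proposition 1).

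Conversely, we prove a logarithmic lower bound for rewriting $S_{\mathrm{match}}$ over the subgraphs of any given graph (Theorem 3). The rewriting may use recursion, negation, path expressions and binary numbers. It may use arbitrary comparisons if unlabelled edges are admitted, and standard comparisons otherwise. Together, the bounds characterise the subgraph-closed classes that permit elimination in the two settings (Corollary 2). Without parallel edges they match up to a constant factor (Corollary 1).

**Outline.** Section 2 recalls ProGS. Section 3 presents the elimination results, and Section 4 the lower bound and its consequences. Section 5 compares them with earlier work, and Section 6 lists what remains open. Appendix A contains the full proofs of the theorems.

## 2 Foundations

### 2.1 Property Graphs

A *property graph* $G=(N,E,\rho,\lambda,\sigma)$ has finite sets $N$ of nodes and $E$ of edges. The function $\rho:E\to N\times N$ gives the source and destination of each edge. Each node or edge $x$ has a finite set $\lambda(x)$ of labels and, for each key $k$, a finite set $\sigma(x,k)$ of values.

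Distinct edges are *parallel* if $\rho$ agrees on them. For a finite nonempty set $\Lambda$ of edge labels, $G$ is *$\Lambda$-labelled* if every edge has at least one label in $\Lambda$. Walks, distances and components ignore the direction of edges.

**Definition 1 (Skeleton).** The *skeleton* of $G$ is the simple undirected graph on $N$ in which distinct nodes are adjacent if an edge joins them. For a finite simple graph $H$, we say that $G$ is *over* $H$ if its skeleton is isomorphic to a subgraph of $H$. It is over a class $\mathcal C$ if it is over some $H\in\mathcal C$.

A simple graph is *$d$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $d$. Its *degeneracy* is the least such $d$. A $d$-degenerate graph is $(d+1)$-colourable, and any $j$ of its vertices span at most $dj$ edges.

### 2.2 Shapes

We use the language of [16]. Its paths, node constraints and edge constraints are

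$$
\begin{aligned}
p ::={}& l_E \mid p^- \mid p/p \mid p\,\|\,p \mid p* \mid p+ \mid\ ?p\\
\phi_N ::={}& \top \mid s_N \mid n \mid l_N \mid \neg\phi_N \mid \phi_N\wedge\phi_N \mid\ \geqslant_i p.\phi_N \mid\ \geqslant^{\rightarrow}_i\phi_E \mid\ \geqslant^{\leftarrow}_i\phi_E\\
&\mid\ \geqslant_i k.f \mid \odot(p_1,p_2) \mid \odot(p_1,k_1,p_2,k_2) \mid \odot(k_1,k_2)\\
\phi_E ::={}& \top \mid s_E \mid e \mid l_E \mid \neg\phi_E \mid \phi_E\wedge\phi_E \mid\ \Leftarrow\phi_N \mid\ \Rightarrow\phi_N \mid\ \geqslant_i k.f \mid \odot(k_1,k_2).
\end{aligned}
$$

A node shape ${}_N\langle s_N,\phi_N,q\rangle$ or edge shape ${}_E\langle s_E,\phi_E,q\rangle$ has a name, a constraint and a target query. The query selects nothing ($\bot$), or those nodes or edges of the graph that have a given identifier, label, key or key-value pair. Sets of shapes are finite.

An *assignment* gives each node shape a value in $\{0,0.5,1\}$ at each node, and likewise for edge shapes at edges. Constraints are evaluated as follows.

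- A shape name takes its assigned value. Negation maps $v$ to $1-v$, and conjunction is the minimum.
- The constraints $\Leftarrow\phi$ and $\Rightarrow\phi$ evaluate $\phi$ at the source and at the destination.
- The *path restriction* $\geqslant_i p.\phi$ ranges over the nodes reached by the regular path query $p$. The *edge restrictions* $\geqslant_i^{\rightarrow}\phi$ and $\geqslant_i^{\leftarrow}\phi$ range over the outgoing and incoming edges. A restriction has value $1$ if $\phi$ is $1$ on at least $i$ of these elements. It has value $0$ if $\phi$ is nonzero on fewer than $i$ of them, and value $0.5$ otherwise.
- All other constraints are two-valued and independent of the assignment. They test identifiers and labels, count the values of $k$ that satisfy a predicate $f$, or compare two sets. The sets consist of nodes in $\odot(p_1,p_2)$ and of property values in the other comparisons.

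An assignment is *strictly faithful* if every shape has the value of its constraint everywhere and has value $1$ at all its targets. A graph *conforms* if it has such an assignment. Two sets of shapes are *equivalent* on a class of graphs if the same members conform to them. We use $\vee,\to,\leftrightarrow,\leqslant_i,=_i$ and $\forall$ as the usual abbreviations.

The operator $\odot$ is left unspecified in [16]. Some of our statements restrict it.

**Definition 2 (Standard Comparison).** A comparison of node sets $U,V$ is *standard* if its result is determined by the following information: which of $U\setminus V$, $U\cap V$ and $V\setminus U$ are empty, which of $U,V$ are singletons, and the elements of those singletons.

Equality, inclusion, disjointness and all comparisons of singletons are standard. We never restrict comparisons of property values.

The *size* $|S|$ of a set of shapes is its number of symbols. Numbers are written in binary, and each name, identifier, label, key, value or predicate is one symbol. We write $\|S\|$ for one plus the sum of the numbers in all restrictions. Thus $\|S\|\le 2^{|S|}$.

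## 3 Eliminating References to Edge Shapes

**Definition 3 (Node-Based Shapes).** A set of shapes is *node-based* if no edge shape name occurs in any of its constraints.

A node-based set may still target edges, count edges and inspect their properties. However, a strictly faithful assignment is determined by its values at the nodes, as in SHACL.

### 3.1 Reduction to One Edge Shape

**Theorem 1.** *Every set of shapes is equivalent, on all property graphs, to a set whose constraints refer to no edge shape other than ${}_E\langle m,m,\bot\rangle$.*

The proof, given in Appendix A.1, starts from the fact that a node counts only up to a threshold. Each node can therefore mark a bounded number of edges that witness all its counts. If only one of two neighbours marks edges between them, that neighbour can choose their shapes alone. If both do, they need to agree on a regular bipartite subgraph. One edge shape selects all these subgraphs, and Kőnig's theorem recovers suitable values for the original edge shapes.

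### 3.2 Reduction to Node Shapes

*Example 1.* Subdivide every edge of a complete graph once, and direct all edges away from the new nodes. Use no labels or properties. The skeleton is $2$-degenerate. Fix a node-based set that names none of the edges. If the graph is large, then under any assignment two original nodes agree on all node subconstraints. No edge constraint in the set distinguishes the two edges that enter them from their common neighbour. Thus node shapes cannot even record a choice of one outgoing edge at each new node.

Node shapes can nevertheless certify that suitable edge values *exist*.

**Theorem 2.** *Fix a set $S$ of shapes and a finite nonempty set $\Lambda$ of edge labels. For every $d\ge2$ there are node-based sets*

1. *of size $O(\log d)$, equivalent to $S$ on all graphs with a $d$-degenerate skeleton and no parallel edges;*
2. *of size $O(d\log d)$, equivalent to $S$ on all $\Lambda$-labelled graphs with a $d$-degenerate skeleton.*

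*The implied constants and the numbers in restrictions are bounded in terms of $S$ and $\Lambda$. Only comparisons that occur in $S$ are used.*

Appendix A.2 gives the proof. The second construction uses both kinds of counting in ProGS: edge restrictions count parallel edges, and a path restriction verifies that they lead to the same node. Paths cannot follow unlabelled edges, and this makes a real difference.

**Proposition 1.** *No node-based set is equivalent to $S_{\mathrm{match}}$ on all property graphs over the path with three vertices.*

*Proof.* Suppose that $T$ is such a set, and let $t=\|T\|$. Let $G$ have an employee $a$, a task $b$ and $t$ unlabelled edges from $a$ to $b$. Let $G'$ have a further task $b'$ and $t$ further unlabelled edges from $a$ to $b'$. Use no properties and no identifiers from $T$.

A path evaluated at a node $x$ yields $\emptyset$ or $\{x\}$. By the pigeonhole principle, we can choose the identifiers $b,b'$ so that the finitely many comparisons in $T$ have the same results at both.

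The graph $G$ conforms to $S_{\mathrm{match}}$, so it has a strictly faithful assignment for $T$. Copy the values from $b$ to $b'$ and from the old edges to the new ones. Every edge constraint in $T$ has the same value on all edges of $G$. Hence each edge count at $a$ either stays $0$ or grows from $t$ to $2t$. By induction, all subconstraints keep their values. So $G'$ conforms to $T$, but it does not conform to $S_{\mathrm{match}}$. ∎

## 4 Succinctness

A *staffing graph* has no properties and no parallel edges. Each node has the single label *Employee* or the single label *Task*, and each edge leads from an employee to a task. The graph is *unlabelled* if no edge has a label, and *$r$-labelled* if every edge has just the label $r$.

**Theorem 3.** *Let $H$ have degeneracy $d\ge2$, and let $T$ be node-based. Assume one of the following.*

1. *$T$ is equivalent to $S_{\mathrm{match}}$ on the unlabelled staffing graphs over $H$.*
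2. *$T$ has only standard comparisons and is equivalent to $S_{\mathrm{match}}$ on the $r$-labelled staffing graphs over $H$.*

*Then*

$$
\frac{\sqrt d}{53}\ \le\ 4|T|+72+44\,\|T\|+2\,\|T\|\,9^{|T|}. \tag{1}
$$

*In particular, $|T|=\Omega(\log d)$. If $T$ contains no edge restriction, then (1) holds without its last term.*

The proof in Appendix A.3 finds a subgraph of $H$ with a unique perfect matching whose contraction has large fractional chromatic number. The matching edges whose deletion $T$ could notice form a set of small fractional chromatic number. If (1) fails, some matching edge can therefore be deleted unnoticed.

Theorem 2(1) and case 1 of Theorem 3 determine the cost of elimination for each individual graph $H$.

**Corollary 1.** *Let $H$ have degeneracy $d\ge2$. The smallest node-based set equivalent to $S_{\mathrm{match}}$ on the graphs over $H$ without parallel edges has size $\Theta(\log d)$. The constants do not depend on $H$.*

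In particular, the remaining edge shape in Theorem 1 is needed. For classes of graphs we obtain the following characterisation.

**Corollary 2.** *For a class $\mathcal C$ of finite simple graphs and a finite nonempty set $\Lambda$ of edge labels, the following are equivalent.*

1. *$\mathcal C$ has bounded degeneracy.*
2. *Every set of shapes has a node-based equivalent on the graphs over $\mathcal C$ without parallel edges.*
3. *Every set of shapes with standard comparisons has a node-based equivalent with standard comparisons on the $\Lambda$-labelled graphs over $\mathcal C$.*

*Proof.* Theorem 2 shows that 1 implies 2 and 3. Conversely, apply 2 or 3 to $S_{\mathrm{match}}$, and take $r\in\Lambda$. Inequality (1) bounds the degeneracy of every $H\in\mathcal C$. ∎

Thus $S_{\mathrm{match}}$ is the only obstruction in these settings: if it can be rewritten, so can every set of shapes.

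The edge constraints that remain in a node-based set also matter, because they can save an exponential in size.

**Corollary 3.** *Write numbers in unary, allow only standard comparisons, and let $H$ have degeneracy $d\ge2$. On the $r$-labelled staffing graphs over $H$, the smallest node-based equivalent of $S_{\mathrm{match}}$ has size $\Theta(\log d)$. The smallest equivalent without any edge constraints has size $\Omega(\sqrt d)$ and $O(d\log d)$.*

*Proof.* All bounds but the last follow from Theorems 2 and 3. For the last we use the matching colourings of [4]. Freely assigned node shapes encode a number $v\le4d+1$ in binary. Let $\chi_v$ test for $v$. Require $\bigvee_v(\chi_v\wedge{=_1}\,r.\chi_v)$ at employees, and the same with $r^-$ at tasks. Then every node has exactly one neighbour with its own number, which gives a perfect matching.

Conversely, the ends of $j$ edges of a perfect matching span at most $2dj$ edges. Its contraction is thus $4d$-degenerate, and a proper colouring of the contraction supplies the numbers. ∎

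## 5 Related Work

ProGS [16] takes its semantics from Corman, Reutter and Savković [6]. Our normal form in Lemma 1 combines a standard monotonicity argument for this semantics with a reduction from partial to total assignments, as in Pareti, Konstantinidis and Mogavero [14]. Bogaerts, Jakubowski and Van den Bussche [3] study which features of SHACL add expressiveness. Other work compares SHACL, ShEx and PG-Schema [1], their recursive variants [2], and property graph constraint languages [8]. To our knowledge, the elimination of edge shapes has not been studied.

The closest logical result is Courcelle's theorem [7] that, on uniformly sparse simple graphs, monadic second-order logic gains nothing from quantifying over edge sets. Its translation encodes edge sets by vertex sets and produces a formula of that logic. Example 1 shows why such an encoding is unavailable for shapes. We borrow from this line of work the idea of describing an orientation by vertex colours. Our result also provides a converse for every subgraph-closed class.

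Assignments resemble certificates in distributed computing. Bousquet, Feuilloley and Zeitoun [4] certify a perfect matching by colouring its contraction, an idea we use in Appendix A.2. Using half graphs, they prove that $\Omega(\log\Delta)$ bits are needed for maximum degree $\Delta$ in the anonymous model with radius one. Our hard instances are subgraphs of half graphs, but we find them inside every graph of large degeneracy. The verifiers differ as well: theirs count without thresholds, whereas shapes follow paths of unbounded length.

Montealegre et al. [12] use complete bipartite graphs to exclude constant-size certificates for perfect matching, even with alternation. Montealegre and Valenzuela [13] certify even order on $d$-degenerate graphs with $O(\log d)$ bits, and construct graphs that need $\Omega(\log\log d)$ bits. The general transfer of edge certificates to the vertices of $d$-degenerate graphs (see [5]) has an additive cost of $O(d\log|N|)$ bits, which a fixed set of shapes cannot store.

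The nearest predecessor of Lemma 4 is due to Dvořák, Ossona de Mendez and Wu [9]. For integers $c\ge10$, they show that average degree $256c^3$ forces the 1-subdivision of a graph with fractional chromatic number at least $c$. Like them, we make random choices in a bipartite subgraph and weight vertices by degree. Their contraction may merge arbitrarily many vertices into one, while ours may merge only pairs. An entropy argument along the degree order handles this restriction.

## 6 Concluding Remarks

References to edge shapes reduce to a single free choice of edges. In the two settings of Corollary 2, node shapes can replace this choice exactly when degeneracy is bounded.

Three questions remain open. With parallel edges, our bounds leave a gap between $\Omega(\log d)$ and $O(d\log d)$. When all edges must be labelled, the lower bound does not cover nonstandard comparisons such as equality of cardinalities. Finally, the constants in Theorem 2 grow rapidly with $S$, and we do not know the best dependence.

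## A Proofs

### A.1 One Edge Shape Suffices

We first replace three-valued recursion by two-valued choice. A *specification* $(Q,X,Y,\psi)$ consists of a finite set $Q$ of target queries, finite sets $X$ and $Y$ of node and edge shape names, and a node constraint $\psi$ over these names. We call the names *variables*.

Let $G_Q$ be the union of the components of $G$ that contain an element selected by a query in $Q$. The graph $G$ *satisfies* the specification if some valuation of the variables in $\{0,1\}$ makes $\psi$ true at every node of $G_Q$. Note that the value of a constraint at an element depends only on the component of that element.

**Lemma 1.** *Every set of shapes has an equivalent specification. Every specification has an equivalent set of shapes of linear size, whose constraints refer to no edge shapes other than ${}_E\langle y,y,\bot\rangle$ for $y\in Y$. Neither translation adds comparisons.*

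*Proof.* Let $Q$ be the set of target queries of $S$. By induction on constraints, changing assigned values from $0.5$ to $0$ or $1$ never changes a constraint value that is already $0$ or $1$. Repeated evaluation, starting from the constant assignment $0.5$, therefore reaches a fixed point. Components without targets thus always conform, and $G$ conforms exactly when $G_Q$ does.

For each shape $s$ take variables $s^1$ and $s^0$, meaning that $s$ has value $1$ and value $0$. Extend this notation to constraints. If $\phi$ is not a shape name and has no proper subconstraint, let $\phi^1=\phi$ and $\phi^0=\neg\phi$. Further, let

$$
\begin{aligned}
(\neg\phi)^v&=\phi^{1-v}, & (\Rightarrow\phi)^v&=\ \Rightarrow\phi^v,\\
(\phi\wedge\chi)^1&=\phi^1\wedge\chi^1, & (\phi\wedge\chi)^0&=\phi^0\vee\chi^0,\\
(\geqslant_i p.\phi)^1&=\ \geqslant_i p.\phi^1, & (\geqslant_i p.\phi)^0&=\neg\geqslant_i p.\neg\phi^0,
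\end{aligned}
$$

and treat $\Leftarrow$ and edge restrictions in the same way. Then $\phi^v$ holds exactly where $\phi$ has value $v$.

Each query $q$ is expressed by a constraint $\phi_q$. For a shape $\langle s,\phi,q\rangle$ put

$$
\xi_s=\neg(s^0\wedge s^1)\wedge(s^0\leftrightarrow\phi^0)\wedge(s^1\leftrightarrow\phi^1)\wedge(\phi_q\to s^1).
$$

Let $\psi$ be the conjunction of $\xi_s$ over all node shapes and of $\forall^{\rightarrow}\xi_s$ over all edge shapes. It expresses strict faithfulness on $G_Q$.

Conversely, given a specification, make every variable a shape with itself as constraint and with target $\bot$. Add a node shape $\mathit{ok}$ with target $\bot$ and constraint

$$
\psi\ \wedge\ \bigwedge_{x\in X}(x\vee\neg x)\ \wedge\ \forall^{\rightarrow}\Big((\Rightarrow \mathit{ok})\wedge\bigwedge_{y\in Y}(y\vee\neg y)\Big)\ \wedge\ \forall^{\leftarrow}(\Leftarrow \mathit{ok}).
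$$

For each $q\in Q$ add a shape with target $q$ and constraint $\mathit{ok}$, or $\Leftarrow\mathit{ok}$ if $q$ selects edges.

In a strictly faithful assignment, the value $1$ of $\mathit{ok}$ spreads through $G_Q$. Hence all variables are two-valued there and $\psi$ holds.

For the other direction, extend a satisfying valuation to all of $G$. Set $\mathit{ok}$ to $1$ on components where $\psi$ holds throughout, and to $0$ on the others. In a component of the second kind, the constraint of $\mathit{ok}$ is indeed $0$ everywhere: a node either has an incident edge, or is the only node and violates $\psi$. Give the shapes added for $Q$ the values of their constraints. This assignment is strictly faithful. ∎

A *field* is an element of a fixed finite set, stored in binary in node variables. Any condition on the fields of a node is a node constraint. Using $\Leftarrow$ and $\Rightarrow$, any condition on the fields at the two ends of an edge is an edge constraint.

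We next isolate the role of edge variables. Let $F$ be a bipartite multigraph whose vertices are called *out-ports* and *in-ports*. Let $C$ be a finite nonempty set of colours, and let $t\ge1$. A *profile* gives each port $\pi$ a function $h_\pi:C\to\{0,\dots,t\}$. An edge colouring, not necessarily proper, *realises* the profile if

$$
h_\pi(c)=\min\big(t,\ \text{number of edges of colour } c \text{ at }\pi\big)\qquad\text{for all }\pi,c .
$$

A set of edges of a property graph defines such a multigraph. Each node has one out-port and one in-port, and an edge joins the out-port of its source to the in-port of its destination.

**Lemma 2.** *For every specification $(Q,X,Y,\psi)$ there are $C$, $t$, a node constraint $\psi_0$, and finitely many edge constraints called types, with the following properties. Neither $\psi_0$ nor the types contain edge variables. Under any valuation, each edge has exactly one type. For each type $\tau$, fields at the nodes store a profile $h^\tau$. A graph $G$ satisfies the specification exactly when some valuation of the node variables on $G_Q$ makes $\psi_0$ true everywhere and makes every $h^\tau$ realisable on the edges of type $\tau$.*

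*Proof.* Give each node subconstraint $\chi$ of $\psi$ a new variable $x_\chi$. Obtain $\chi'$ from $\chi$ by replacing its maximal proper node subconstraints by their variables. Replace $\psi$ by $x_\psi\wedge\bigwedge_\chi(x_\chi\leftrightarrow\chi')$, which preserves satisfaction.

Edge restrictions now occur only below Boolean connectives. The body of each is a Boolean combination of edge variables and of *tests* that contain no edge variables. Let the types be the conjunctions that contain each test either positively or negated. Let $C=\{0,1\}^Y$, and let $t\ge1$ be at least every number in an edge restriction.

The truth of a body $\theta$ at an edge is determined by the type $\tau$ and the colour $c$ of that edge. Obtain $\psi_0$ by replacing each $\geqslant_i^{\rightarrow}\theta$ by the field condition

$$
\sum_{(\tau,c)\text{ satisfying }\theta}h^\tau_\pi(c)\ \ge\ i,
$$

where $\pi$ is the out-port of the current node. Use the in-port for $\geqslant_i^{\leftarrow}\theta$. Since $i\le t$, the replacement preserves truth whenever the edge variables realise the stored profiles. This proves both directions. ∎

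Fix $F$ and a profile $h$. A colour $c$ is *free* at $\pi$ if $h_\pi(c)=t$. Put $K=t|C|$ and $R=2(K+K^2)+1$, and write $[R]=\{1,\dots,R\}$.

A *contract* is a triple $\gamma=(i,j,\mu)$ with $i,j\in[R]$ and $\mu:C\to\mathbb N$, such that $|\mu|=\sum_c\mu(c)$ lies between $1$ and $2K$. A *certificate* gives each port $\pi$

- a number $\kappa_\pi\in[R]$,
- a set $B_\pi\subseteq[R]$, and
- a set $\Gamma_\pi$ of contracts, no two of which have the same pair $(i,j)$.

An edge *falls under* $\gamma=(i,j,\mu)$ if both ends hold $\gamma$, its out-port has number $i$, and its in-port has number $j$. An edge with ends $\pi,\pi'$ is *owned by* $\pi$ if it falls under no contract, $\kappa_{\pi'}\in B_\pi$, and $\kappa_\pi\notin B_{\pi'}$. Every edge falls under at most one contract and has at most one owner.

**Lemma 3.** *The profile $h$ is realisable if and only if there are a certificate and an edge set $M$ with the following properties.*

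- **(C1)** *Every edge of $M$ falls under a contract. For every port $\pi$ and every $\gamma=(i,j,\mu)\in\Gamma_\pi$, exactly $|\mu|$ edges of $M$ at $\pi$ fall under $\gamma$.*
- **(C2)** *If an edge is neither owned nor in $M$, some colour is free at both of its ends.*
- **(C3)** *Every port $\pi$ can colour the edges it owns, each with a colour free at its other end, so that*
$$
\min\Big(t,\ o(c)+\sum_{(i,j,\mu)\in\Gamma_\pi}\mu(c)\Big)=h_\pi(c)\quad\text{for all }c,
$$
*where $o(c)$ is the number of these edges that receive colour $c$.*

*Proof.* Assume (C1)–(C3). The edges of $M$ that fall under $\gamma=(i,j,\mu)$ form a $|\mu|$-regular bipartite multigraph on the ports holding $\gamma$. By Kőnig's theorem [11], such a multigraph is a disjoint union of $|\mu|$ perfect matchings. Give colour $c$ to $\mu(c)$ of these matchings. Colour the owned edges as in (C3), and the remaining edges as in (C2).

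At a port $\pi$, the edges of $M$ and the edges owned by $\pi$ produce the counts in (C3). Every other edge at $\pi$ has a colour free at $\pi$, so it leaves the truncated counts unchanged. Thus $h$ is realised.

Conversely, fix a colouring that realises $h$. Let each port $\pi$ *mark* $h_\pi(c)$ of its edges of colour $c$, for every $c$. It marks at most $K$ edges, and each edge at $\pi$ that it does not mark has a colour free at $\pi$.

Write $\pi\to\pi'$ if $\pi$ marks an edge to $\pi'$. Join two distinct ports if one reaches the other in one or two such steps. The resulting graph has an orientation with out-degree at most $K+K^2$, so it is $(R-1)$-degenerate. Let $\kappa$ be a proper colouring of it with values in $[R]$, and put $B_\pi=\{\kappa_{\pi'}:\pi\to\pi'\}$.

Call $\pi,\pi'$ *partners* if $\pi\to\pi'\to\pi$. Let $M$ consist of the edges between partners that are marked by at least one end. If an out-port $\pi$ and an in-port $\pi'$ are partners, give both the contract $(\kappa_\pi,\kappa_{\pi'},\mu)$, where $\mu$ counts the edges of $M$ between them by colour. Distinct partners $\pi',\pi''$ of a port $\pi$ satisfy $\pi'\to\pi\to\pi''$, so their numbers differ. Hence we have a certificate, and (C1) holds.

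Suppose that $\pi$ marks an edge to a port $\pi'$ that is not its partner. Then $\kappa_{\pi'}\in B_\pi$. If $\kappa_\pi\in B_{\pi'}$, we would have $\pi\to\pi'\to\pi''$ with $\kappa_{\pi''}=\kappa_\pi$. This forces $\pi''=\pi$ and makes $\pi,\pi'$ partners. So $\kappa_\pi\notin B_{\pi'}$. In particular, $\pi'$ has no partner with number $\kappa_\pi$, and the edge falls under no contract. It is therefore owned by $\pi$.

Thus every marked edge is in $M$ or is owned by the port that marks it. The colour of an unmarked edge is free at both ends, which gives (C2).

For (C3), use the original colouring. An edge owned by $\pi$ is not marked by its other end $\pi'$, because $\kappa_\pi\notin B_{\pi'}$. Its colour is therefore free at $\pi'$. The sum in (C3) counts distinct edges of colour $c$ at $\pi$, including the $h_\pi(c)$ edges marked by $\pi$. Its truncation is therefore $h_\pi(c)$. ∎

We call the certificate constructed in this proof *canonical*.

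*Proof of Theorem 1.* Apply Lemmas 1 and 2. For each type $\tau$, add fields that store a certificate at both ports of every node. Take one edge variable $m$, and let $M$ for type $\tau$ be the set of edges of that type on which $m$ holds. The types partition the edges, so these sets can be chosen independently.

Falling under a contract and being owned are conditions on the fields at the two ends of an edge. Hence (C1) and (C2) can be written with edge restrictions.

Condition (C3) depends on the fields of $\pi$ and on one number for each $\Phi\subseteq C$. This is the number of edges owned by $\pi$ whose other end has $\Phi$ as its set of free colours. Each number matters only up to $K$. Indeed, among at least $K$ coloured edges, some colour occurs at least $t$ times and can be given to a further edge. Among more than $K$ edges, some colour occurs more than $t$ times, and one edge of that colour can be dropped. So (C3) is a finite Boolean combination of field conditions and edge restrictions. It does not mention $m$.

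Conjoin $\psi_0$ with (C1)–(C3) for all types. By Lemmas 2 and 3, this gives a specification equivalent to the given shapes whose only edge variable is $m$. Lemma 1 translates it back. ∎

### A.2 Node Shapes Suffice for Bounded Degeneracy

*Proof of Theorem 2.* Start from the specification just constructed, which does not depend on $d$. For each type $\tau$ and contract $\gamma$, give each port a further field $\nu^{\tau,\gamma}$ of $\lceil\log_2(8d+5)\rceil$ bits. An edge of type $\tau$ is *linked under* $\gamma$ if it falls under $\gamma$ and this field agrees at its two ports. It is *linked* if it is linked under some contract. Comparing the fields bit by bit expresses these conditions in size $O(\log d)$.

Suppose that the skeleton is $d$-degenerate and the certificates are canonical. We choose the new fields as follows. Fix $\tau$ and $\gamma$. The pairs of partners with contract $\gamma$ partition the ports holding $\gamma$. Two distinct pairs *conflict* if some edge of $G$, of any type, joins a port of one to a port of the other.

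The ports of any $j$ pairs lie on at most $2j$ nodes, which span at most $2dj$ skeleton edges. Allowing for both directions and for loops, there are at most $4dj+2j$ conflicts among these pairs. The conflict graph is therefore $(8d+4)$-degenerate. Colour it properly with $8d+5$ numbers, and store the number of each pair at both of its ports. Then the following holds.

> (∗) If two ports hold $\gamma$ for type $\tau$, agree on $\nu^{\tau,\gamma}$, and are joined by an edge of $G$, then they are partners with contract $\gamma$.

Hence the edges of type $\tau$ linked under $\gamma$ are exactly the edges of that type between such partners.

*No parallel edges.* Replace $m$ by the constraint "linked". This specifies a particular choice of $m$, so every graph that satisfies the new specification conforms to $S$. Conversely, let $G$ conform, have a $d$-degenerate skeleton and have no parallel edges. Choose the fields as above. Two partners are joined by exactly one edge, and this edge is marked. So the linked edges of each type form exactly the set $M$, and the new specification is satisfied. Its size is $O(\log d)$.

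*$\Lambda$-labelled graphs.* Keep $\psi_0$ and (C3). For each type, replace (C1) and (C2) by the following conditions.

- **(D1)** A port holding $\gamma=(i,j,\mu)$ has at least $|\mu|$ edges linked under $\gamma$. If it has more, then each of them has a colour free at both ends.
- **(D2)** If an edge is neither owned nor linked, some colour is free at both of its ends.
- **(D3)** Let $p$ be the union of the labels in $\Lambda$. If the out-port of a node holds $\gamma$ with $\nu^{\tau,\gamma}=v$, then the node satisfies $\leqslant_1p.\chi$, where $\chi$ says that the in-port holds $\gamma$ with $\nu^{\tau,\gamma}=v$. The symmetric condition with $p^-$ holds for in-ports.

Listing the $O(d)$ values of $v$ expresses these conditions in size $O(d\log d)$.

Suppose that they hold in a $\Lambda$-labelled graph. By (D3), all edges at a port that are linked under $\gamma$ lead to the same port. By (D1), the ports holding $\gamma$ thus split into pairs, each joined by at least $|\mu|$ such edges. Put exactly $|\mu|$ edges of each pair into $M$. This gives (C1), and (D1) and (D2) give (C2). So the graph conforms to $S$.

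Conversely, let a graph with a $d$-degenerate skeleton conform, and choose the fields as above. Then (D3) follows from (∗). Condition (D2) follows from (C2), since all edges of $M$ are linked. Partners with contract $\gamma$ are joined by exactly $|\mu|$ marked edges of type $\tau$. Any further edge of that type between them has a colour free at both ports. This gives (D1).

Neither specification has edge variables, so Lemma 1 turns both into node-based sets. No comparisons were added, and the numbers in restrictions do not depend on $d$. ∎

### A.3 The Lower Bound

The *fractional chromatic number* $\chi_f(D)$ of a nonempty graph $D$ is the least $k$ such that some random independent set contains each vertex with probability at least $1/k$. For a vertex set $U$, we write $\chi_f(U)$ for the value on the induced subgraph, with $\chi_f(\emptyset)=0$. We use three standard facts [15]: $\chi_f$ is at most the chromatic number, it is the maximum of its values on the components, and $\chi_f(U\cup V)\le\chi_f(U)+\chi_f(V)$.

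A *staircase* in $H$ is a nonempty simple graph $D$ on a set of integers, together with pairwise distinct vertices $a_i,b_i$ of $H$ for $i\in V(D)$, such that

- $a_ib_i$ is an edge of $H$ for every $i$, and
- $a_ib_j$ is an edge of $H$ whenever $ij$ is an edge of $D$ and $j<i$.

Nonempty subgraphs of staircases are staircases. Moreover, $D$ is a subgraph of the graph obtained from $H$ by contracting the matching $\{a_ib_i\}$.

**Lemma 4.** *Every graph $H$ of degeneracy $d\ge1$ contains a staircase $D$ with $\chi_f(D)\ge\sqrt d/53$.*

*Proof.* For $d<8$, a single edge of $H$ suffices. Otherwise let $\delta=\lceil d/2\rceil\ge4$. The graph $H$ has a subgraph of minimum degree at least $d$. A maximum cut of this subgraph is a bipartite graph of minimum degree at least $\delta$. Name its sides $A$ and $B$ so that $|A|\ge|B|$.

Keep exactly $\delta$ edges at each vertex of $A$. Then delete the vertices of $B$ whose degree is below $\delta/2$, which removes at most half of the edges. Let $b_1,\dots,b_n$ be the remaining vertices of $B$, with neighbourhoods $A_i$ and degrees $w_i=|A_i|$. Order them so that

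$$
w_1\ge\dots\ge w_n\ge\delta/2 .
$$

We have $w:=\sum_iw_i\ge\delta|A|/2$, and each vertex of $A$ lies in at most $\delta$ of the sets $A_i$.

Choose $a_i\in A_i$ uniformly and independently. Let $D$ have as vertices those $i$ for which $a_i$ differs from all other $a_j$. Join two such indices $j<i$ if $a_i\in A_j$. Whenever $D$ is nonempty it is a staircase, and

$$
\Pr[i\in V(D)]\ge(1-2/\delta)^\delta\ge1/16 .
$$

Let $k$ be the largest value of $\chi_f(D)$ over all outcomes, and put $q=1/(16k)$. Given the outcome, draw an independent set of $D$ that contains each vertex with probability at least $1/k$. Then discard each index with a suitable probability that depends only on that index. We obtain a random independent set $I$ with $\Pr[i\in I]=q$ for every $i\in[n]$.

Write $I_i=I\cap[i]$. Let $\mathbb H$ and $\mathbb I$ denote entropy and mutual information, with natural logarithms. We bound the quantities $g_i=\mathbb I(a_i;I_i)$ from both sides.

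*Upper bound.* The variables $a_i$ are independent, and $I_j$ determines $I_i$ for $i\le j$. So, for every $j$,

$$
\sum_{i\le j}g_i\le\sum_{i\le j}\mathbb I(a_i;I_j)\le\mathbb I(a_1,\dots,a_j;I_j)\le\mathbb H(I_j)\le j\,q\ln(\mathrm e/q).
$$

The last step bounds the entropy of each of the $j$ membership indicators by $q\ln(\mathrm e/q)$. Multiply by $w_j-w_{j+1}\ge0$, where $w_{n+1}=0$, and sum over $j$. This gives

$$
\sum_iw_ig_i\le w\,q\ln(\mathrm e/q). \tag{2}
$$

*Lower bound.* Put $F_i=A_i\setminus\bigcup_{j\in I,\,j<i}A_j$ if $i\in I$, and $F_i=\emptyset$ otherwise. The set $F_i$ is determined by $I_i$. If $i\in I$, then $a_i\in F_i$, because $I$ is independent. The sets $F_i$ are pairwise disjoint, so their expected sizes $f_i>0$ satisfy $\sum_if_i\le|A|$.

Given $i\in I$, the expected size of $F_i$ is $f_i/q$. Concavity of the logarithm therefore gives

$$
\mathbb H(a_i\mid I_i)\le(1-q)\ln w_i+q\ln(f_i/q).
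$$

Since $\mathbb H(a_i)=\ln w_i$, we get $g_i\ge q\ln(qw_i/f_i)$. Using concavity again,

$$
\sum_iw_ig_i\ \ge\ q\sum_iw_i\ln\frac{qw_i}{f_i}\ \ge\ q\,w\ln\frac{qw}{\sum_if_i}\ \ge\ q\,w\ln\frac{q\delta}{2}. \tag{3}
$$

By (2) and (3), $q^2\le2\mathrm e/\delta\le4\mathrm e/d$. Hence $k\ge\sqrt d/(32\sqrt{\mathrm e})\ge\sqrt d/53$. ∎

To control comparisons we need a staircase of large diameter. The path argument of Gyárfás [10] provides one.

**Lemma 5.** *Let $k\ge0$ be an integer with $\chi_f(D)>k$. Then $D$ has a connected subgraph of diameter at least $k$ whose fractional chromatic number is at least $\chi_f(D)-k$.*

*Proof.* Let $D_0$ be a component that maximises $\chi_f$, and pick $v_0\in D_0$. For $j<k$, suppose that $D_j$ is connected, contains $v_j$, and satisfies $\chi_f(D_j)\ge\chi_f(D)-j>1$. Choose a component $D_{j+1}$ of $D_j-v_j$ with $\chi_f(D_{j+1})\ge\chi_f(D_j)-1$, and choose a neighbour $v_{j+1}$ of $v_j$ in it. The union of $D_k$ and the path $v_0\dots v_k$ is the required subgraph. ∎

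For a staircase $D$, let $G=G_D$ be the staffing graph with employees $a_i$ and tasks $b_i$. It has an edge $e_i$ from $a_i$ to $b_i$ for every $i$, and an edge from $a_i$ to $b_j$ for every edge $ij$ of $D$ with $j<i$. We call the employees and the tasks its two *sides*.

The graph $G$ is over $H$. Going through the indices in increasing order shows that the edges $e_i$ form its only perfect matching. So $G$ conforms to $S_{\mathrm{match}}$, and none of the graphs $G_i=G-e_i$ does.

Let $W_\ell(x)$ and $W^i_\ell(x)$ be the sets of nodes reached from $x$ by walks of length exactly $\ell$ in $G$ and in $G_i$. Since $G$ has no isolated nodes, $W_\ell(x)\subseteq W_{\ell+2}(x)$.

For sets $U'\subseteq U$, write $U'\approx_tU$ if $U'=U$ or $|U'|\ge t$. This relation is preserved by arbitrary unions. For $Z\subseteq N$ and $t\ge1$, call an index $i$ *$(Z,t)$-critical* if

$$
W^i_\ell(x)\cap Z\ \approx_t\ W_\ell(x)\cap Z \tag{4}
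$$

fails for some node $x$ and some $\ell$.

**Lemma 6.** *The $(Z,t)$-critical indices have fractional chromatic number at most $22t$ in $D$.*

*Proof.* For each critical $i$, choose a failure $(x_i,\ell_i)$ of (4) with $\ell_i$ minimal. Then $\ell_i\ge1$. Split walks according to their first step. By minimality and preservation under unions, $x_i$ must be an end of $e_i$. Let $y_i$ be the other end, and put

$$
U_i=\bigcup_{y\text{ adjacent to }x_i,\ y\ne y_i}W_{\ell_i-1}(y)\cap Z .
$$

Minimality also gives $W^i_{\ell_i}(x_i)\cap Z\approx_tU_i$. Since (4) fails, the left side has fewer than $t$ elements and so equals $U_i$. Hence $|U_i|<t$, and there is a node

$$
z_i\in\big(W_{\ell_i-1}(y_i)\cap Z\big)\setminus U_i .
$$

Divide the critical indices into four groups according to the sides of $y_i$ and $z_i$, and fix one group. Form $Z_0$ by taking each node of $Z$ on the side of the $z_i$ independently with probability $1/t$. Call $i$ *lucky* if $z_i\in Z_0$ and $U_i\cap Z_0=\emptyset$. This has probability at least $\frac1t(1-\frac1t)^{t-1}\ge1/(\mathrm et)$.

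Let $\Delta(y)$ be the distance in $G$ from $y$ to $Z_0$. Let $i$ be lucky, and let $y\ne y_i$ be a neighbour of $x_i$. Then $\Delta(y_i)\le\ell_i-1$ and $\Delta(y)\le\Delta(y_i)+2$. Both distances have the parity of $\ell_i-1$. If $\Delta(y)\le\ell_i-1$, then $W_{\ell_i-1}(y)$ meets $Z_0$, and so does $U_i$. This is excluded, and therefore

$$
\Delta(y)=\Delta(y_i)+2 . \tag{5}
$$

Let $j<i$ be lucky indices of the group that are adjacent in $D$. Then $a_i$ and $b_j$ are adjacent in $G$. If $y_i,y_j$ are tasks, then $y_j$ is a neighbour of $x_i$. If they are employees, then $y_i$ is a neighbour of $x_j$. In both cases (5) shows that $\Delta(y_i)$ and $\Delta(y_j)$ differ by exactly $2$.

The parity of $\lfloor\Delta(y_i)/2\rfloor$ thus splits the lucky indices into two independent sets. Choosing one of them at random covers each index of the group with probability at least $1/(2\mathrm et)$. The four groups together have fractional chromatic number at most $8\mathrm et\le22t$. ∎

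Write $p(x)$ and $p^i(x)$ for the results of a path $p$ at $x$ in $G$ and in $G_i$.

**Lemma 7.** *Let $G$ be $r$-labelled, and let $T$ be a set of shapes.*

1. *If $i$ is not $(Z,t)$-critical, then $p^i(x)\cap Z\approx_t p(x)\cap Z$ for all paths $p$ and nodes $x$.*
2. *Let $D$ be connected with diameter at least $4|T|+6$, and let $n_0$ be a node of $G$. If $i$ is neither $(\{n_0\},1)$-critical nor $(N,2)$-critical, then every standard comparison $\odot(p_1,p_2)$ in $T$ has the same values in $G$ and $G_i$.*

*Proof.* A path expression defines a regular language over labels and inverse labels. Every walk from an employee spells a prefix of $r\,r^-r\,r^-\cdots$, and every walk from a task spells a prefix of $r^-r\,r^-r\cdots$. So there is a set $L\subseteq\mathbb N$, depending only on $p$ and the side of $x$, with

$$
p(x)=\bigcup_{\ell\in L}W_\ell(x),\qquad p^i(x)=\bigcup_{\ell\in L}W^i_\ell(x).
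$$

Taking unions in (4) proves the first claim.

For the second claim, let $p$ occur in $T$. Its language has a nondeterministic automaton with at most $|T|+1$ states and no empty transitions. Take the product with the two-state automaton for alternating words. This shows that the even members of $L$ are either infinitely many or all at most $2|T|+1$. The same holds for the odd members.

The graph $G$ is connected. So is $G_i$, because $i$ is not $(\{n_0\},1)$-critical. Contracting the matching of $G$ gives $D$, so both graphs have diameter at least $4|T|+6$. In both, every node $x$ therefore has nodes at each distance $0,\dots,2|T|+3$.

Fix a parity. Consider the empty set, the sets $W_\ell(x)$ for $\ell\le2|T|+1$ of that parity, and the whole side that contains these sets. They form a strictly increasing chain. The part of $p(x)$ on that side belongs to the chain, at a position determined by $L$. The same statements hold in $G_i$, with the same position.

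Hence each of $p_1(x)\setminus p_2(x)$, $p_1(x)\cap p_2(x)$ and $p_2(x)\setminus p_1(x)$ is empty in $G$ exactly when its counterpart is empty in $G_i$. By the first claim with $Z=N$ and $t=2$, a path result that is a singleton in either graph is the same singleton in the other. ∎

*Proof of Theorem 3.* Put $k=4|T|+6$. If $\sqrt d/53\le k$, there is nothing to prove. Otherwise, Lemmas 4 and 5 give a connected staircase $D$ in $H$ with diameter at least $k$ and

$$
\chi_f(D)\ge\sqrt d/53-k. \tag{6}
$$

Let $G=G_D$, unlabelled in case 1 and $r$-labelled in case 2, with identifiers that do not occur in $T$. It conforms to $T$. Fix a strictly faithful assignment $\Sigma$ and a node $n_0$. Call the following indices *exposed*.

- **(a)** The indices that are $(\{n_0\},1)$-critical or $(N,2)$-critical. By Lemma 6, their fractional chromatic number is at most $66$.
- **(b)** For each path restriction $\geqslant_tp.\phi$ in $T$ with $t\ge1$, the indices that are $(Z,t)$-critical, where $Z$ is either the set of nodes at which $\phi$ is $1$ under $\Sigma$ or the set at which it is nonzero. By Lemma 6, all these indices together have fractional chromatic number at most $44\|T\|$.
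- **(c)** If $T$ contains an edge restriction, also the *thin* indices, defined next.

The *kind* of $i$ lists the values under $\Sigma$ of all node subconstraints of $T$ at $a_i$ and at $b_i$. There are at most $9^{|T|}$ kinds. An index is thin if, among its neighbours in $D$ of the same kind, fewer than $\|T\|$ are smaller or fewer than $\|T\|$ are larger. For each kind and each of these two alternatives, greedy colouring in increasing or decreasing order uses at most $\|T\|$ colours. So the thin indices have fractional chromatic number at most $2\|T\|9^{|T|}$.

We claim that every index is exposed. Suppose that $i$ is not, and restrict $\Sigma$ to $G_i$. We show by structural induction that every subconstraint of $T$ keeps its value at every node or edge of $G_i$.

This is immediate for $\top$, shape names, identifiers, labels, Boolean connectives, $\Leftarrow$ and $\Rightarrow$. It holds for constraints on property values, since all value sets are empty.

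Consider path restrictions and comparisons of node sets. In case 1, a path at $x$ yields $\emptyset$ or $\{x\}$, depending on the path alone, so these constraints keep their values. In case 2, comparisons keep their values by (a) and Lemma 7(2). For a path restriction, the two sets $Z$ in (b) are unchanged by induction. By Lemma 7(1), each of the two counts reaches the threshold in $G_i$ exactly when it does in $G$.

It remains to treat edge restrictions. Only $\geqslant_t^{\rightarrow}\theta$ at $a_i$ and $\geqslant_t^{\leftarrow}\theta$ at $b_i$ lose an edge. Since $T$ is node-based, $\theta$ is a Boolean combination of constraints $\Leftarrow\phi$, constraints $\Rightarrow\phi$, and constraints with the same value on all edges of $G$. As $i$ is not thin, it has at least $\|T\|\ge t$ neighbours $j<i$ of its own kind. For each of them, $\theta$ has the same value on the edge from $a_i$ to $b_j$ as on $e_i$. Deleting $e_i$ thus moves neither count at $a_i$ across the threshold $t$. The neighbours $j>i$ give the same conclusion at $b_i$. This completes the induction.

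Every target in $G_i$ is a target in $G$. So the restricted assignment is strictly faithful, and $G_i$ conforms to $T$. But $G_i$ is a staffing graph over $H$ without a perfect matching, contrary to the assumed equivalence.

All indices are therefore exposed, and

$$
\chi_f(D)\le66+44\|T\|+2\|T\|9^{|T|},
$$

where the last term is absent if $T$ has no edge restriction. Together with (6), this proves (1). Since $\|T\|\le2^{|T|}$, it follows that $\sqrt d=O(18^{|T|})$, and hence $|T|=\Omega(\log d)$. ∎
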